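# Covariance for Sale: Meeting an Accuracy Constraint Exactly and Truthfully When Costs Are Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst estimates a $d$-dimensional parameter from measurements bought from $n$ strategic providers. Each provider has a finite menu of accuracy levels, one of which is most informative. He has a private cost for each level, arbitrary apart from a publicly known upper bound $C$. The analyst needs the covariance matrix of her estimator to meet a given, strictly attainable, target.

We give a truthful-in-expectation mechanism with expected polynomial running time. In every realization it meets the target, is individually rational, and exceeds the minimum total cost by at most
$$O\big(C\cdot\min\{n,\ \sqrt{nd},\ d^{3/2}\}\big).$$
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is optimal up to a constant factor whenever $n$ is a fixed power of $d$, even for efficient algorithms that are told the true costs. For integer costs we also give a deterministic, truthful, polynomial-time mechanism that meets the target with overhead $O(Cd^3)$.

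## 1 Introduction

An analyst buys noisy measurements from several providers and combines them into one unbiased estimate. She wants to reach a prescribed accuracy at the least total cost to the providers, who may misreport what each level of accuracy costs them. Cummings, Ligett, Roth, Wu and Ziani [8] posed this problem for a single statistic. Their truthful-in-expectation mechanism has optimal expected cost, and it overshoots the variance target by an amount that vanishes in large markets.

Most analysts want more than one number, and their providers differ in what they can measure. For example:

- Hospitals sell data for a regression with $d$ covariates. Each has its own patient population, so each is informative about different directions of the parameter. A regulator may accept the study only if every coefficient reaches a stated precision.
- Individuals sell perturbed records with many attributes. A menu option says which attributes are released and how much noise is added to each. Two options may be incomparable, and the privacy costs need not follow any formula.

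The variance constraint now becomes a matrix inequality, and the problem becomes experimental design with multi-parameter strategic agents. We ask what it costs to satisfy such a constraint exactly, truthfully, and in time polynomial in the dimension.

### 1.1 Our Results and Techniques

The approach of [8] is to solve a fractional relaxation and sample from its solution. VCG payments require the sample to have exactly the fractional marginals. Thus the analyst cannot repair a shortfall afterwards, and she must buy a reserve of accuracy in advance. The difficulty is that the right reserve is a matrix whose shape depends on the reported costs.

We let the optimization choose that shape, by rewarding the log-determinant of the reserve. The reward does not depend on the reports, so incentives are unaffected. At the optimum, the price of information is proportional to the inverse of the reserve. A provider is never asked to withhold information priced at much more than $C$, because it would be cheaper to buy his best level. Hence *every option in use is small compared with the reserve*, however large it is compared with the target. Matrix discrepancy theorems then let us round with exact marginals while never leaving the reserve.

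The same program yields a deterministic mechanism. Each provider picks from a price list computed from the other reports. All but $O(d^2)$ providers pick exactly what the fractional optimum assigns them, and the reserve absorbs the choices of the rest.

Throughout, let $\Gamma(n,d)=\min\{n,\sqrt{nd},d^{3/2}\}$.

**Theorem 1 (Informal).** *Suppose that costs are at most a public bound $C$, each provider has a most informative level, and the covariance target is strictly attainable.*

1. *A truthful-in-expectation mechanism with expected polynomial running time always meets the target, at cost at most $\mathrm{OPT}+O(C\,\Gamma(n,d))$.*
2. *For integer costs, a deterministic truthful polynomial-time mechanism meets the target at cost at most $\mathrm{OPT}+O(Cd^3)$.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficient algorithm that meets the target has worst-case overhead $\Omega(C\,\Gamma(n,d))$, for $n$ any fixed power of $d$.*

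So the best worst-case overhead has the same order with and without incentives. It stops growing once $n\ge d^2$, and it does not depend on the length of the menus or on the ratios between variances. In particular, the first mechanism is a $(1+\varepsilon)$-approximation once $\mathrm{OPT}$ exceeds a constant times $Cd^{3/2}/\varepsilon$. Both mechanisms also handle bounds on the diagonal, trace or determinant of the covariance matrix.

The public bound $C$ is a real restriction, which [8] does not need for its approximate variance guarantee. Remark 1 records what our method gives without it. We do not know whether the deterministic bound is tight.

### 1.2 Related Work

Horel, Ioannidis and Muthukrishnan [16] study budgeted experimental design in which each agent has one private cost. Other work on buying estimates treats hidden effort [7] or unknown quality [17]. Like [8], we take accuracy to be verifiable and measure the providers' total cost rather than the analyst's payments.

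Without incentives, the closest result is the spectral rounding theorem of Lau and Zhou [21], which builds on [2]. For rank-one experiments that are either bought or not, it meets a matrix lower bound with high probability at cost $(1+6\varepsilon)\mathrm{OPT}+15dC/\varepsilon$. This already gives overhead $O(C\sqrt{nd})$ in that special case, and less when $\mathrm{OPT}$ is small. Their rounding changes the marginals, so VCG payments do not apply to it.

Integrality gaps for such relaxations appear in [21, 24], but they do not rule out other algorithms. Bansal and Xu [5] prove that maximizing accuracy under partition constraints is inapproximable, in a model with no most informative option. Spielman and Zhang [25] prove tight hardness for two-sided matrix discrepancy. Our reduction borrows their starting problem and their idea of placing constraints on the edges of a graph. They need one large eigenvalue, whereas a cost overhead requires a large nuclear norm, which we obtain from random signs.

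Minooei and Swamy [23] discuss why multi-parameter covering problems resist the standard techniques of mechanism design. Dughmi and Roughgarden [11] give a general reduction for problems with an FPTAS. The maximal-in-range schemes of [9, 20] treat a constant number of packing constraints.

Several of our tools are known. The log-determinant barrier and its duality gap come from interior-point methods [6]. VCG payments for a regularized objective appear in [18], and exact sampling from an approximately computable optimum in [12]. Digit-by-digit rounding is from [22], and its unbiased form from [10]. Section 5 uses a Shapley–Folkman count [26], in the spirit of Lemma 2 of [8], together with separately computed prices for each agent, as in [28].

## 2 Preliminaries and Model

The unknown parameter is $\mu\in\mathbb R^d$. There are $n$ providers, each with $m\ge2$ levels. At level $j$, provider $i$ delivers a vector $Y_{ij}$ with mean $X_{ij}\mu$ and covariance $V_{ij}\succ0$. The matrices $X_{ij}$ and $V_{ij}$ are public, and different providers' errors are uncorrelated. The *information* of this level is $F_{ij}=X_{ij}^\top V_{ij}^{-1}X_{ij}$. A level with $F_{ij}=0$ represents buying nothing.

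Let $\Delta=\{x\ge0:\sum_jx_{ij}=1\text{ for all }i\}$. An *assignment* is an integral point of $\Delta$. For any family of matrices $A_{ij}$, write $A(x)=\sum_{ij}x_{ij}A_{ij}$. Under an assignment $z$ with $F(z)\succ0$, the generalized least squares estimator
$$\widehat\mu=F(z)^{-1}\sum_{ij}z_{ij}X_{ij}^\top V_{ij}^{-1}Y_{ij}$$
is unbiased and has covariance $F(z)^{-1}$.

The analyst requires $F(z)\in\mathcal K$. Here $\mathcal K$ is a closed convex set of positive definite matrices that is upward closed: if $N\in\mathcal K$ and $N'\succeq N$, then $N'\in\mathcal K$. The constraint $\mathrm{Cov}(\widehat\mu)\preceq\Sigma$ corresponds to $\mathcal K=\{N\succeq\Sigma^{-1}\}$. Upper bounds on the diagonal, trace or determinant of the covariance have this form too. The model of [8] is $d=1$, $F_{ij}=1/v_j$ and $\mathcal K=[1/\alpha,\infty)$.

Provider $i$ has private cost $c_{ij}$ for level $j$. The benchmark is
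$$\mathrm{OPT}=\min\{c\cdot z:\ z\text{ is an assignment and }F(z)\in\mathcal K\}.$$
We make three assumptions.

- **(A1)** Level 1 is the most informative: $F_{ij}\preceq F_{i1}$ for all $i,j$. We write $F^{\max}=\sum_iF_{i1}$.
- **(A2)** Costs and reports satisfy $0\le c_{ij}\le\bar c_{ij}\le C$, where the bounds $\bar c_{ij}$ and $C>0$ are public.
- **(A3)** All inputs are rational, membership in $\mathcal K$ can be tested in polynomial time, and the input includes a $\gamma>0$ with $F^{\max}-\gamma I\in\mathcal K$.

The number $\gamma$ affects only the running time, through its bit length. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms.

### 2.1 Mechanism Design Basics

A mechanism maps reports to an assignment $z$ and payments $p_i$, and provider $i$ obtains utility $p_i-c_i\cdot z_i$. It is *truthful in expectation* if, whatever the others report, the true report maximizes each provider's expected utility. For a deterministic mechanism we simply say *truthful*. It is *ex post individually rational* if a truthful provider has nonnegative utility in every realization.

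### 2.2 Two Signing Theorems

**Proposition 1.** *Given rational symmetric $d\times d$ matrices $A_1,\dots,A_p$ with $\|A_k\|_F\le\tau$, one can find signs $\chi_k$ with $\|\sum_k\chi_kA_k\|\le34\tau\sqrt d$ in expected polynomial time.*

*Proof.* Scale so that $\tau=1$. For vectors of Euclidean norm at most 1, the Gram–Schmidt walk [4], an algorithmic form of Banaszczyk's theorem [3], produces in polynomial time a random signed sum $Z$ with $\mathbb E\,e^{\langle w,Z\rangle}\le e^{20\|w\|_2^2}$ for all $w$. Hence $\Pr[|u^\top Zu|>s]\le2e^{-s^2/80}$ for each unit vector $u$.

Take a $1/4$-net of the sphere with at most $9^d$ points. Then $\|Z\|$ is at most twice the maximum of $|u^\top Zu|$ over the net. With $s=17\sqrt d$, a union bound gives success probability at least $1/2$. Test the result and repeat if necessary. ∎

The second tool is the algorithmic Kadison–Singer theorem. Ezeunala and Jiang [14] proved it in rank one, and it was extended to arbitrary rank in [1, Appendix C] and [19]. The form in [1] is as follows. If rational positive semidefinite matrices sum to $I$ and each has trace at most $\varepsilon$, then a signed sum of norm at most $16\sqrt\varepsilon$ can be found in polynomial time.

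**Proposition 2.** *Given rational $A_1,\dots,A_p\succeq0$ with $\operatorname{tr}A_k\le\tau$ and $\sum_kA_k\preceq bI$, one can find signs with $\|\sum_k\chi_kA_k\|\le32\sqrt{\tau b}$ in polynomial time.*

*Proof.* We may assume $b\le p\tau$, and then scale so that $b=1$ and $\tau\ge1/p$. Append a zero row and column to every matrix. Split $I-\sum_kA_k$ into polynomially many equal pieces of trace at most $\tau$, and sign the enlarged family. The last diagonal entry shows that the average sign of the pieces is at most $16\sqrt\tau$ in absolute value. Deleting the pieces therefore changes the signed sum by at most $16\sqrt\tau$. ∎

Proposition 2 is needed only for the $\sqrt{nd}$ bound. The $d^{3/2}$ bound holds for every $n$ without it.

## 3 Rewriting the Program

We modify the analyst's problem in three steps.

1. We measure each level by the information it withholds, $G_{ij}=F_{i1}-F_{ij}\succeq0$. Then $F(x)=F^{\max}-G(x)$.
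2. We relax to $x\in\Delta$ and choose a target $N\in\mathcal K$. For a parameter $\beta\in[0,1]$, we require a positive definite *slack*
$$S(x,N)=F^{\max}-(1+\beta)G(x)-N.$$
3. We add a barrier of weight $\theta>0$, and a quadratic term of weight $\eta\ge0$ whose only purpose is to make the solution unique.

The resulting convex program is
$$\Phi(c)=\min_{\substack{x\in\Delta,\ N\in\mathcal K\\ S(x,N)\succ0}}f_c(x,N),\qquad f_c(x,N)=c\cdot x+\frac\eta2\|x\|_2^2-\theta\log\det S(x,N).\tag{1}$$

Let $\bar x$ assign level 1 to everyone. The point $(\bar x,F^{\max}-\gamma I)$ is feasible. The minimum is attained, because the domain is bounded and $f_c\to\infty$ as $S$ becomes singular.

Fix an optimum $(x^*,N^*)$ with slack $S^*$. Define the *price matrix* $\Lambda$ and the *reduced costs* $r_{ij}$ by
$$\Lambda=\theta(S^*)^{-1},\qquad g_{ij}=c_{ij}+\eta x^*_{ij}+(1+\beta)\langle\Lambda,G_{ij}\rangle,\qquad r_{ij}=g_{ij}-\min_kg_{ik}.$$

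**Lemma 1.** *Let $c$ be any nonnegative cost vector, and let $L=\max_ic_{i1}$.*

*(a) If $x^*_{ij}>0$ then $r_{ij}=0$. Also, $f_c(x,N)\ge\Phi(c)+r\cdot x$ for every feasible $(x,N)$.*

*(b) $(1+\beta)\langle\Lambda,G_{ij}\rangle\le L+\eta+r_{ij}$ for all $i,j$.*

*(c) $c\cdot x^*\le\mathrm{OPT}+\beta nL+\eta n+d\theta$.*

*(d) $\operatorname{tr}\big((S^*)^{-1}\big)\le\big(d+n(L+\eta)/\theta\big)/\gamma$.*

*Proof.* Since $S^*\succ0$, a short step from the optimum toward any $(x,N)\in\Delta\times\mathcal K$ is feasible. The directional derivative is therefore nonnegative. Using $\langle\Lambda,S^*\rangle=d\theta$, we write it in two ways:
$$g\cdot(x-x^*)+\langle\Lambda,N-N^*\rangle=(c+\eta x^*)\cdot(x-x^*)+d\theta-\langle\Lambda,S(x,N)\rangle\ \ge\ 0.\tag{2}$$

Taking $N=N^*$ shows that $x^*$ minimizes $g\cdot x$ over $\Delta$. Thus $r$ vanishes on the support of $x^*$, and $g\cdot(x-x^*)=r\cdot x$. Taking $x=x^*$ shows that $\langle\Lambda,N-N^*\rangle\ge0$. A convex function lies above its linearization, which gives (a).

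For (b), note that $G_{i1}=0$, so
$$(1+\beta)\langle\Lambda,G_{ij}\rangle\le g_{ij}\le g_{i1}+r_{ij}\le L+\eta+r_{ij}.$$

For (c), let $z$ attain $\mathrm{OPT}$, and put $x=(z+\beta\bar x)/(1+\beta)$ and $N=F(z)$. Then $S(x,N)=0$, $c\cdot x\le\mathrm{OPT}+\beta nL$ and $x^*\cdot(x-x^*)\le n$. Substitute these into (2).

For (d), substitute $(\bar x,F^{\max}-\gamma I)$, whose slack is $\gamma I$. ∎

Parts (a) and (b) are the key. They say that $\operatorname{tr}\big((S^*)^{-1}G_{ij}\big)\le(L+\eta)/\theta$ for every level in use. By (c), the barrier that secures this adds only $d\theta$ to the cost.

**Lemma 2.** *For rational $c\ge0$ and rational parameters, $\Phi(c)$ can be computed deterministically to within $2^{-t}$ in time polynomial in $t$ and the input length. If $\eta>0$, then $x^*$ and $S^*$ are unique and can be computed in the same sense.*

*Proof.* Lemma 1(d) gives a rational $\sigma\in(0,\gamma/4]$ of polynomial length with $S^*\succeq\sigma I$. Add the constraint $S\succeq\sigma I$ and eliminate the variables $x_{i1}$. The feasible region is now a convex body with a polynomial-time membership test. It lies in a ball of radius $2^{\mathrm{poly}}$. It contains a ball of radius $2^{-\mathrm{poly}}$ around a known point, namely $N=F^{\max}-\gamma I/2$ with sufficiently small positive $x_{ij}$ for $j\ge2$.

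On this body, $f_c$ is $2^{\mathrm{poly}}$-Lipschitz and can be evaluated to any precision. Convex minimization over a centered body given by a membership oracle takes time polynomial in the input length and the number of digits of accuracy [15, Section 4.3]. Moving its answer slightly toward the center gives a feasible, nearly optimal point.

Finally, $S\preceq F^{\max}$ throughout the domain, so strong convexity gives
$$f_c(x,N)-\Phi(c)\ \ge\ \frac\eta2\|x-x^*\|_2^2+\frac{\theta\,\|S(x,N)-S^*\|_F^2}{2\|F^{\max}\|^2}.$$
This proves the second claim. ∎

The optimum may be irrational, but we can still sample from it exactly. Suppose that a real number $a$ is computable in the sense of Lemma 2. Let $U$ be uniform on $[0,1)$, with its digits drawn on demand. The integer $\lfloor a+U\rfloor$ has mean exactly $a$. It remains undetermined at precision $2^{-t}$ with probability $O(2^{-t})$, so it can be evaluated in expected polynomial time.

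## 4 An MIDR Mechanism via a Barrier Relaxation

Program (1) minimizes expected cost plus a penalty that does not depend on the reports. It is thus an affine version of a maximal-in-distributional-range (MIDR) rule [13].

If $n\le d$, we simply buy level 1 from everyone and pay $\bar c_{i1}$. This is feasible, truthful and individually rational, and its overhead is at most $nC$. Otherwise set $\eta=C/n$ and
$$(\beta,\theta)=\begin{cases}\big(0,\ \ 2^{22}C\lceil\sqrt d\,\rceil\big)&\text{if }n\ge d^2,\\[2pt]\big(1/\lfloor\sqrt{n/d}\rfloor,\ \ 2^{22}C\lfloor\sqrt{n/d}\rfloor\big)&\text{if }d<n<d^2.\end{cases}$$
We have not tried to optimize constants.

> **Algorithm 1: Randomized mechanism**
>
> 1. Let $(x^*,N^*)$ solve (1) for the reported costs. Define the *reserve* $H=F(x^*)-N^*=S^*+\beta G(x^*)$.
> 2. Compute a rational matrix $T$ with $I\preceq THT^\top\preceq2I$. Put $B_{ij}=TG_{ij}T^\top$.
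> 3. Let $b=\lceil\log_2nm\rceil$ and $s_{ij}=\sum_{k\le j}x^*_{ik}$. Draw $U$ uniformly from $[0,1)$ and set
> $$y_{ij}=2^{-b}\big(\lfloor2^bs_{ij}+U\rfloor-\lfloor2^bs_{i,j-1}+U\rfloor\big).$$
> 4. Round $y$ to an assignment $z$. If $\beta=0$, use Lemma 3(i) below with $A_{ij}=B_{ij}$. Otherwise use Lemma 3(ii) with $A_{ij}=\beta B_{ij}$.
> 5. Let $w_i=\Phi(\bar c_i,c_{-i})-\Phi(c)$. Pay provider $i$ his reported cost $c_i\cdot z_i$, plus a bonus of $C$ with probability $w_i/C$.
> 6. Collect the measurements and output $\widehat\mu$.

**Theorem 2.** *Under (A1)–(A3), this mechanism is truthful in expectation, is ex post individually rational, and runs in expected polynomial time. With probability one,*
$$F(z)\in\mathcal K\qquad\text{and}\qquad c\cdot z\le\mathrm{OPT}+O\big(C\,\Gamma(n,d)\big).$$

Since $\sigma I\preceq H\preceq F^{\max}$, an approximation of $\sqrt{3/2}\,H^{-1/2}$ to polynomially many digits serves as $T$. Steps 3 and 5 use the exact sampling described after Lemma 2. The next two subsections analyze Step 4 and prove the remaining claims.

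### 4.1 Covariance and Cost

**Lemma 3.** *Let $y\in\Delta$ have entries that are multiples of $2^{-b}$. Let $A_{ij}\succeq0$ be rational $d\times d$ matrices with $\operatorname{tr}A_{ij}\le\delta$ whenever $y_{ij}>0$. In expected polynomial time one can sample an assignment $z$, supported within the support of $y$ and with $\mathbb Ez=y$, that always satisfies our choice of the following bounds:*

*(i) $\|A(z)-A(y)\|\le68\,\delta\sqrt d$;*

*(ii) $\|A(z)-A(y)\|\le512\sqrt\delta$, provided that $A(y)\preceq3I$ and $\delta\le2^{-18}$.*

*Proof.* Starting from $y^b=y$, we construct points $y^t\in\Delta$ whose entries are multiples of $2^{-t}$, and output $z=y^0$.

For $t\ge1$, each row of $y^t$ sums to 1, so an even number of its entries are odd multiples of $2^{-t}$. Pair those entries within each row. Choose a sign $\chi_{ijk}$ for each pair $\{(i,j),(i,k)\}$ as described below, and then draw one fresh uniform sign $\omega$. For every pair, add $\omega\chi_{ijk}2^{-t}$ to entry $(i,j)$ and subtract it from entry $(i,k)$. Call the result $y^{t-1}$.

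This point lies in $\Delta$, and its entries are multiples of $2^{-(t-1)}$. Its support is no larger than that of $y^t$, and its conditional mean is $y^t$. Moreover,
$$\|A(y^{t-1})-A(y^t)\|=2^{-t}\Big\|\sum\chi_{ijk}(A_{ij}-A_{ik})\Big\|.\tag{3}$$

For (i), apply Proposition 1 to the differences $A_{ij}-A_{ik}$, whose Frobenius norms are at most $2\delta$. Then (3) is at most $2^{-t}\cdot68\delta\sqrt d$, and we sum over $t$.

For (ii), assume inductively that $A(y^t)\preceq4I$. Every paired entry is at least $2^{-t}$. Hence the block matrices $\operatorname{diag}(A_{ij},A_{ik})$ sum to at most $2^{t+2}I$, and each has trace at most $2\delta$. Proposition 2 gives signs for which both blocks of the signed sum have norm at most $32\sqrt{2^{t+3}\delta}$. So (3) is at most $182\sqrt\delta\,2^{-t/2}$. These bounds sum to less than $512\sqrt\delta\le1$, which also maintains the induction. ∎

**Lemma 4.** *In Algorithm 1, $\mathbb Ez=x^*$. With probability one, $F(z)\in\mathcal K$ and*
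$$c\cdot z\le\mathrm{OPT}+2C+3d\theta+3\beta nC.$$

*Proof.* The choice of $T$ gives $T^\top T\preceq2H^{-1}\preceq2(S^*)^{-1}$. By Lemma 1(a) and (b), every level in the support of $x^*$ satisfies
$$\operatorname{tr}B_{ij}\le\frac2\theta\langle\Lambda,G_{ij}\rangle\le\frac{2(C+\eta)}\theta\le\frac{4C}\theta.$$

The point $y$ lies in $\Delta$, has mean $x^*$, and vanishes wherever $x^*$ does. Each of its entries is within $2^{-b}$ of the corresponding entry of $x^*$. Hence $\|B(y)-B(x^*)\|\le4C/\theta\le1/2$.

We claim that also $\|B(z)-B(y)\|\le1/2$.

- If $\beta=0$, Lemma 3(i) gives the bound $272\,C\sqrt d/\theta\le1/2$.
- If $\beta>0$, then $\theta=2^{22}C/\beta$, so we may take $\delta=4\beta C/\theta=2^{-20}\beta^2$. Since $\beta G(x^*)\preceq H$, we have $\beta B(x^*)\preceq2I$ and therefore $\beta B(y)\preceq3I$. Lemma 3(ii) gives $\beta\|B(z)-B(y)\|\le\beta/2$.

In both cases $\mathbb Ez=x^*$ and $\|B(z)-B(x^*)\|\le1$. Because $I\preceq THT^\top$, it follows that
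$$-H\preceq G(z)-G(x^*)\preceq H.\tag{4}$$
The upper bound gives $F(z)\succeq F(x^*)-H=N^*$, so $F(z)\in\mathcal K$.

Since $z$ uses only levels with $r_{ij}=0$, we have $g\cdot(z-x^*)=0$. The lower bound in (4) and Lemma 1(b) then give
$$c\cdot(z-x^*)\le\eta n+(1+\beta)\langle\Lambda,\,S^*+\beta G(x^*)\rangle\le C+2d\theta+2\beta nC.$$
Adding Lemma 1(c) completes the proof. ∎

With our parameters, this overhead is $O(Cd^{3/2})$ when $\beta=0$ and $O(C\sqrt{nd})$ otherwise.

### 4.2 Truthfulness and Individual Rationality

The function $\Phi$ is nondecreasing in the costs. Raising the entries of one row by at most $C$ raises it by at most $C$. Thus $0\le w_i\le C$, and the bonus probability is well defined. A truthful provider is reimbursed for his realized cost and gets a nonnegative bonus, so the mechanism is ex post individually rational.

Suppose that provider $i$ has costs $c_i$ and reports $c_i'$. Let $c'=(c_i',c_{-i})$, and let $(x',N')$ solve (1) for $c'$. By Lemma 4 his level has distribution exactly $x_i'$. His expected utility is therefore
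$$(c_i'-c_i)\cdot x_i'+\Phi(\bar c_i,c_{-i})-f_{c'}(x',N')=\Phi(\bar c_i,c_{-i})-f_c(x',N').$$
The feasible region of (1) does not depend on the reports. Hence this is at most $\Phi(\bar c_i,c_{-i})-\Phi(c)$, with equality for the true report. This completes the proof of Theorem 2. ∎

**Remark 1.** Without a cost bound, the same tools extend the approximate guarantee of [8]. Suppose that $\mathcal K=\{N\succeq M\}$ and $\operatorname{tr}(M^{-1}F_{i1})\le\delta$ for all $i$. Take $\beta=0$, take $\theta,\eta>0$ as small as desired, and use $M$ in place of $H$ in Step 2. Then $\operatorname{tr}B_{ij}\le2\delta$, so Steps 3 and 4 give $F(z)\succeq(1-138\,\delta\sqrt d)M$. The expected cost is at most $\mathrm{OPT}+d\theta+\eta n$. Payments with mean $c_i\cdot x_i^*+\Phi(0,c_{-i})-\Phi(c)$ make this truthful in expectation, although they need not be individually rational.

## 5 A Deterministic Mechanism via Posted Prices

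In this section $C$ and all costs and reports are integers. Let $D=d(d+1)/2$, and use program (1) with $\beta=\eta=0$ and $\theta=4DC$.

We first fix a public perturbation that limits near-ties. Any $D+1$ matrices of the form $G_{ij}-G_{ik}$ are linearly dependent. By Cramer's rule, we can compute an integer $W\ge1$ of polynomial length such that each such family has a nontrivial relation with integer coefficients in $[-W,W]$. Set
$$\xi=\frac1{4W},\qquad\pi_{ij}=\xi^{(i-1)m+j},\qquad\tau=\frac{\xi^{nm}}{4(D+1)W},\qquad\Psi(c)=\Phi(c+\pi).$$
Note that $\sum_{ij}\pi_{ij}\le1/3$. Let $u^k$ be the cost row that is $0$ at level $k$ and $2C+2$ at every other level.

> **Algorithm 2: Deterministic mechanism**
>
> For each provider $i$ separately:
>
> 1. For every level $k$, compute $\widehat h_{ik}$ within $\tau/3$ of $h_{ik}=\Psi(u^k,c_{-i})$, without reading $c_i$.
> 2. Post the price $p_{ik}=\min_l(\bar c_{il}+\widehat h_{il})-\widehat h_{ik}$ for level $k$.
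> 3. Assign the first level $k_i$ that maximizes $p_{ik}-c_{ik}$, and pay its price.

**Theorem 3.** *Under (A1)–(A3) and with integer costs, Algorithm 2 is deterministic, truthful and individually rational, and runs in polynomial time. Its assignment $z$ satisfies $F(z)\in\mathcal K$ and $c\cdot z\le\mathrm{OPT}+(4d+1)DC$.*

Each provider receives his favorite option from a price list that he cannot influence, so the mechanism is truthful. His utility is $\min_l(\bar c_{il}+\widehat h_{il})-\min_k(c_{ik}+\widehat h_{ik})\ge0$. The running time follows from Lemma 2. It remains to show that the $n$ separate choices fit together.

Let $x^*,N^*,S^*,\Lambda,g,r$ refer to program (1) with costs $c+\pi$. Call provider $i$ *undecided* if $r_{ij}\le\tau$ for at least two levels $j$, and *decided* otherwise.

**Lemma 5.** *At most $D$ providers are undecided.*

*Proof.* Suppose that $D+1$ providers are undecided, with corresponding levels $j_i\ne l_i$. Choose integers $a_i\in[-W,W]$, not all zero, with $\sum_ia_i(G_{ij_i}-G_{il_i})=0$. The price terms cancel in $\sum_ia_i(g_{ij_i}-g_{il_i})$, and so
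$$\Big|\sum_ia_i(c_{ij_i}-c_{il_i})+\sum_ia_i(\pi_{ij_i}-\pi_{il_i})\Big|\le(D+1)W\tau=\frac{\xi^{nm}}4.$$

The first sum is an integer. The second is a nonzero polynomial in $\xi$, with exponents between $1$ and $nm$ and integer coefficients in $[-W,W]$. Since $W\xi/(1-\xi)\le1/3$, its absolute value lies between $\frac23\xi^{nm}$ and $\frac13$. The left side is therefore at least $\frac23\xi^{nm}$, a contradiction. ∎

**Lemma 6.** *Every decided provider has $z_i=x_i^*$. Every provider has $\langle\Lambda,G_{ik_i}\rangle\le4C$.*

*Proof.* Adding the constant $c_{ik}$ to the row $u^k$ gives a row that equals $c_i$ at level $k$ and exceeds it by at least $C+2$ elsewhere. By Lemma 1(a), every feasible $(x,N)$ therefore satisfies
$$c_{ik}+f_{(u^k,c_{-i})+\pi}(x,N)\ge\Psi(c)+r_{ik}x_{ik}+(C+2)(1-x_{ik}).$$
Minimizing over $(x,N)$ gives
$$c_{ik}+h_{ik}\ge\Psi(c)+\min\{r_{ik},\,C+2\}.\tag{5}$$

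If $i$ is decided, then $x_i^*$ is concentrated on one level $j$. Evaluating at $(x^*,N^*)$ shows that $c_{ij}+h_{ij}\le\Psi(c)$. By (5), every other level has $c_{ik}+h_{ik}>\Psi(c)+\tau$. The numerical errors are at most $\tau/3$ each, so $k_i=j$.

Now let $i$ be arbitrary. Moving row $i$ of $x^*$ to level 1, with $N^*$ fixed, can only increase the slack. Hence $c_{i1}+h_{i1}\le\Psi(c)+C+1/3$. The chosen level is worse than level 1 by at most $2\tau/3$, so (5) forces $r_{ik_i}\le C+1$. Lemma 1(b) now gives $\langle\Lambda,G_{ik_i}\rangle\le2C+2\le4C$. ∎

*Proof of Theorem 3.* Let $Q$ be the sum of $G_{ik_i}$ over the undecided providers. By Lemmas 5 and 6,
$$\operatorname{tr}\big((S^*)^{-1}Q\big)\le4DC/\theta=1.$$
Since $Q\succeq0$, this implies $Q\preceq S^*$. The decided providers follow $x^*$, so $G(z)\preceq G(x^*)+Q$. Hence $F(z)\succeq F(x^*)-S^*=N^*$, and $F(z)\in\mathcal K$.

Likewise $c\cdot z\le c\cdot x^*+DC$. Lemma 1(c), applied to $c+\pi$, gives $c\cdot x^*\le\mathrm{OPT}+1/3+4dDC$. The term $1/3$ can be dropped from the resulting bound on $c\cdot z$, because all the other terms are integers. ∎

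## References

[1] E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.

[2] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. arXiv:1711.05174, 2017.

[3] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 1998.

[4] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory of Computing*, 2019.

[5] N. Bansal and Y. Xu. Hardness of A/E-design under partition constraints. arXiv:2608.05468, 2026.

[6] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[7] Y. Cai, C. Daskalakis, and C. Papadimitriou. Optimum statistical estimation with strategic data sources. COLT, 2015.

[8] R. Cummings, K. Ligett, A. Roth, Z. S. Wu, and J. Ziani. Accuracy for sale: aggregating data with a variance constraint. ITCS, 2015.

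[9] S. Dobzinski and N. Nisan. Mechanisms for multi-unit auctions. *Journal of Artificial Intelligence Research*, 2010.

[10] B. Doerr. Generating randomized roundings with cardinality constraints and derandomizations. STACS, 2006.

[11] S. Dughmi and T. Roughgarden. Black-box randomized reductions in algorithmic mechanism design. *SIAM Journal on Computing*, 2014.

[12] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. STOC, 2011.

[13] S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. FOCS, 2009.

[14] E. Ezeunala and H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

[15] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] T. Horel, S. Ioannidis, and S. Muthukrishnan. Budget feasible mechanisms for experimental design. LATIN, 2014.

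[17] Y. Hu, M. J. Wainwright, and S. Bates. Buying data of unknown quality: statistical information procurement auctions. arXiv:2604.08821, 2026.

[18] Z. Huang and S. Kannan. The exponential mechanism for social welfare: private, truthful, and nearly optimal. FOCS, 2012.

[19] A. Jadbabaie, A. Saberi, and S. Sra. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855, 2026.

[20] P. Krysta, O. Telelis, and C. Ventre. Mechanisms for multi-unit combinatorial auctions with a few distinct goods. *Journal of Artificial Intelligence Research*, 2015.

[21] L. C. Lau and H. Zhou. A spectral approach to network design. STOC, 2020.

[22] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.

[23] H. Minooei and C. Swamy. Truthful mechanism design for multidimensional covering problems. WINE, 2012.

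[24] A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. SODA, 2019.

[25] D. A. Spielman and P. Zhang. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482, 2022.

[26] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.

[27] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 1995.

[28] B. Vöcking. A universally-truthful approximation scheme for multi-unit auctions. SODA, 2012.

## A Tightness of the Randomized Bound

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that the following holds for every fixed rational $a>0$. Consider instances satisfying (A1)–(A3), with $n=\lceil d^a\rceil$, two levels per provider, and a constraint $\mathrm{Cov}(\widehat\mu)\preceq\Sigma$. Suppose that an algorithm with expected polynomial running time, given the true costs, always returns a feasible assignment and has expected cost at most $\mathrm{OPT}+\kappa C\,\Gamma(n,d)$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

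We use two known results.

**Gap set splitting** [25, Lemma 3.2]. Consider systems of $q$ equations $\ell_k(z)=0$ in $0/1$ variables. Each $\ell_k(z)$ is a sum of four distinct variables minus 2, and each variable occurs in at most three equations. For some constant $\rho>0$, it is NP-hard to distinguish satisfiable systems from systems in which every $z$ violates at least $\rho q$ equations.

**Talagrand's inequality** [27]. If $\phi:\mathbb R^P\to\mathbb R$ is convex and $L$-Lipschitz, and $s$ is uniform on $\{\pm1\}^P$, then $\Pr[|\phi(s)-\operatorname{median}\phi|\ge t]\le4e^{-t^2/(16L^2)}$.

### A.1 Random Signs Force a Large Nuclear Norm

**Lemma 7.** *Fix a simple graph with $d'$ vertices, $P$ edges and maximum degree at most $4P/d'$. Give each edge $p$ a weight $\lambda_p\in[-2,2]$, with $|\lambda_p|\ge1$ on at least $\rho P$ edges. For independent uniform signs $s_p$, let $E$ be the adjacency matrix with edge weights $s_p\lambda_p$. Then*
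$$\Pr\Big[\|E\|_1\le\tfrac1{20}\rho^{3/2}\sqrt{Pd'}\Big]\le4e^{-\rho^3P/51200}.$$

*Proof.* We always have $\operatorname{tr}E^2\ge2\rho P$. A closed walk of length four contributes to $\mathbb E\operatorname{tr}E^4$ only if it uses each edge an even number of times. There are at most $2\sum_v\deg(v)^2\le16P^2/d'$ such walks, each of weight at most 16. By Markov's inequality, $\operatorname{tr}E^4\le768P^2/d'$ with probability at least $2/3$. In that event, Hölder's inequality for the eigenvalues gives
$$\|E\|_1\ge\frac{(\operatorname{tr}E^2)^{3/2}}{(\operatorname{tr}E^4)^{1/2}}\ge\tfrac1{10}\rho^{3/2}\sqrt{Pd'}.$$
So the median of $\|E\|_1$ is at least this large.

The map $s\mapsto\|E\|_1$ is convex. It is $\sqrt{8d'}$-Lipschitz, because $\|\cdot\|_1\le\sqrt{d'}\,\|\cdot\|_F$. Apply Talagrand's inequality with $t=\frac1{20}\rho^{3/2}\sqrt{Pd'}$. ∎

### A.2 The Reduction

*Proof of Theorem 4.* Fix the constant $R=\lceil6\cdot51200/\rho^3\rceil$. Given a set splitting system, choose $d\ge6$, polynomial in its size, so large that
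$$q_{\max}=\min\{(n-1)/4,\ d^2/(3R)\}$$
is at least its number of equations. Take disjoint copies of the system until the number of equations $q$ lies in $[q_{\max}/2,q_{\max}]$. This preserves the gap. There are at most $4q\le n-1$ variables, and $q=\Theta(\min\{n,d^2\})$.

**The graph.** Put $P=Rq$ and $d'=\min\{d,P\}$, so that $6\le d'\le P\le d'^2/3$. On the vertex set $\mathbb Z_{d'}$, list the edges $\{v,v+t\}$ in order of $t=1,\dots,\lfloor(d'-1)/2\rfloor$, and keep the first $P$. The maximum degree is at most $2\lceil P/d'\rceil\le4P/d'$. Identify the vertices with the first $d'$ coordinates of $\mathbb R^d$.

Label each edge $p$ with an equation $k(p)$, using every equation exactly $R$ times. For $p=\{v,v'\}$, draw an independent uniform sign $s_p$ and set $u_p=e_v+s_pe_{v'}$.

**The market.** Level 2 of every provider is free and gives no information. Each variable $i$ becomes a provider whose level 1 has information
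$$F_{i1}=\sum_{p\,:\ i\text{ occurs in }k(p)}u_pu_p^\top.$$
Its cost is the number of equations containing $i$, so we may take $C=3$. One more provider offers information $2I/d$ for free, and any remaining providers offer no information at zero cost. The target is $\Sigma=M^{-1}$, where
$$M=I/d+2\sum_pu_pu_p^\top.$$
Since $F^{\max}=2M$, assumption (A3) holds with $\gamma=1/d$.

Let the $0/1$ vector $z$ record which variable providers are bought, and put
$$Z=\sum_p\ell_{k(p)}(z)\,u_pu_p^\top.$$
Feasibility requires $Z+I/d\succeq0$, and this condition suffices when the free provider is bought. The total cost is
$$2q+\sum_k\ell_k(z)=2q+\frac{\operatorname{tr}Z}{2R}.\tag{6}$$

**Satisfiable systems.** A solution of the system has $Z=0$, so $\mathrm{OPT}\le2q$.

**Unsatisfiable systems.** Suppose that every $z$ violates at least $\rho q$ equations. For a fixed $z$, the off-diagonal part of $Z$ is the matrix $E$ of Lemma 7 with $\lambda_p=\ell_{k(p)}(z)$, padded with zeros. By a union bound, with probability at least $1-4\cdot2^{4q}e^{-6q}\ge3/4$, every $z$ satisfies $\|E\|_1>\frac1{20}\rho^{3/2}\sqrt{Pd'}$.

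A positive semidefinite matrix and its diagonal part both have nuclear norm equal to the trace. For a feasible $z$, the triangle inequality therefore gives
$$\|E\|_1\le2\operatorname{tr}(Z+I/d)=2\operatorname{tr}Z+2.$$
By (6), every feasible assignment then costs at least
$$2q+\frac1{2R}\Big(\tfrac1{40}\rho^{3/2}\sqrt{Pd'}-1\Big).$$
Now $\sqrt{Pd'}\ge\min\{q,\sqrt{qd}\}=\Omega(\Gamma(n,d))$, with an absolute implied constant. For a small absolute $\kappa$ and sufficiently large $d$, this cost exceeds $2q+8\kappa C\,\Gamma(n,d)$.

**The decision procedure.** Run the assumed algorithm for eight times its bound on expected running time. Accept if it returns an assignment of cost at most $2q+8\kappa C\,\Gamma(n,d)$.

Apply Markov's inequality to the running time and to the nonnegative excess of the cost over $\mathrm{OPT}$. This shows that a satisfiable system is accepted with probability at least $3/4$. A system in which every $z$ violates at least $\rho q$ equations is accepted with probability at most $1/4$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
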